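# A SHORT CONVERGENCE PROOF FOR A QUASIMONOTONE SPLIT VARIATIONAL INEQUALITY AND FIXED POINT METHOD UNDER A MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of the strong convergence theorem of Peter, Mebawondu, Ugwunnadi, Pillay and Narain. The theorem concerns a split variational inequality with quasimonotone, Lipschitz and sequentially weakly continuous operators, coupled with the fixed point problem of a quasinonexpansive mapping $S$. It is false as printed. We reverse a sign in the step-size rules and assume three properties that the original proof uses in the same or a stronger form: $I-S$ is demiclosed at zero, the viscosity weights are negligible compared with the weights of $S$, and the proposed limit is a Minty solution. Examples on the real line show that none of these four changes can be omitted. The proof needs no preliminary boundedness argument and no auxiliary lemma on real sequences.

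*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J25.

*Keywords:* Split variational inequality, quasimonotone operator, Minty solution, viscosity method.

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$, and let $G:H\to H$. The variational inequality problem, which goes back to Stampacchia [13], reads:

$$\text{Find } q\in K \text{ such that } \langle Gq,x-q\rangle\ge 0,\quad \forall x\in K. \tag{1.1}$$

The associated Minty problem reads:

$$\text{Find } q\in K \text{ such that } \langle Gx,x-q\rangle\ge 0,\quad \forall x\in K. \tag{1.2}$$

We write $VI(G,K)$ and $M(G,K)$ for the respective solution sets.

For monotone Lipschitz operators, Korpelevich [6] solved (1.1) by the extragradient method

$$\begin{cases} y_n=P_K(x_n-\lambda Gx_n),\\ x_{n+1}=P_K(x_n-\lambda Gy_n).\end{cases} \tag{1.3}$$

Censor et al. [3] replaced the second projection by a projection onto a half-space. For quasimonotone operators a new difficulty appears, because $M(G,K)$ may be smaller than $VI(G,K)$; see Ye and He [16]. Liu and Yang [7] analysed a self-adaptive method in this setting, assuming that a Minty solution exists. Wang et al. [15] continued their work and pointed out that solutions of (1.1) are often assumed to solve (1.2).

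The split variational inequality problem of Censor et al. [4] links two problems of type (1.1) through a bounded linear operator $T:H_1\to H_2$. Methods for it were given by Tian and Jiang [14] and Ogwo et al. [10], among others. Peter et al. [11] considered quasimonotone operators $A$, $B$ and a quasinonexpansive mapping $S$, and sought a point of

$$\Omega=\{x\in VI(B,C)\cap F(S): Tx\in VI(A,Q)\}, \tag{1.4}$$

where $F(S)$ is the set of fixed points of $S$. Their algorithm combines inertia, the half-space technique and the viscosity step of Moudafi [9]. Its last step gives weight $\alpha_n$ to a contraction $f$ and weight $\eta_n$ to $S$. Their main result [11, Theorem 4.4] asserts strong convergence to $p=P_\Omega f(p)$. To discuss it, we also need the set

$$\Omega_M=\{x\in M(B,C)\cap F(S): Tx\in M(A,Q)\}. \tag{1.5}$$

**Remark 1.1.** The theorem in [11] is false as printed, for four independent reasons. Equation numbers in this remark refer to [11].

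1. After (4.2), every point of $\Omega$ is treated as a point of $\Omega_M$. Quasimonotonicity does not justify this.
2. After (4.81), demiclosedness is invoked, although it is not a hypothesis.
3. The derivation of (4.59) needs $\eta_n$ to stay away from zero, which is not a hypothesis either.
4. The inner products in the step-size rules (3.4) and (3.8) have the opposite sign to the one needed in (4.5).

Our aim is a short proof of the theorem with these four points repaired. We correct the sign and assume that $I-S$ is demiclosed at zero, that $\alpha_n/\eta_n\to0$, and that the single point $p$ lies in $\Omega_M$. The notation $P_\Omega$ presupposes that $\Omega$ is closed and convex, and we add no further restriction. The resulting statement is Corollary 4.4. Its proof has the following features.

1. The argument in [11] first proves boundedness, then derives a recursion, and then applies a lemma of Saejung and Yotkaew [12]. We replace all three stages by one claim: outside any given ball about $p$, the distance to $p$ eventually drops by a fixed multiple of $\alpha_n$ at each step. We do not invoke a general viscosity theorem, such as that of Aoyama and Kohsaka [1].
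2. One inequality controls all the residuals, in both spaces. No residual in $H_2$ has to be recovered from its image under $T^*$.
3. Weak limits are identified by moving the test point in one fixed direction. This avoids the two-case analysis of an upper limit in [11, Lemma 4.3], as well as the positive lower bound on $\|Ay_n\|$ asserted there.
4. The same proof covers nonconvex $\Omega$, provided that $p\in\Omega_M$ satisfies inequality (4.4) below.

Several ingredients are known. The alternative in Lemma 2.3 and the step-size argument in Lemma 4.1 follow Liu and Yang [7, Lemmas 3.3 and 3.1]. Perturbing the test point is also a known device, used with varying directions in [11, 15]. Estimate (4.3) is of the type introduced in [3] and appears as (4.9) in [11]. The idea of examining only the indices at which the distance fails to decrease comes from Maingé [8] and from [12]. Descent outside a neighbourhood of the solution was used in Euclidean spaces by Fukushima [5] and Cegielski et al. [2]. We prove everything we need, apart from textbook facts.

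Section 2 contains definitions and the lemma on weak limits. Section 3 states the assumptions and the algorithm, and Section 4 proves convergence. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For $x,y\in H$,

$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2. \tag{2.1}$$

The metric projection $P_K$ is nonexpansive, and a point $y\in K$ equals $P_Ks$ if and only if

$$\langle s-y,x-y\rangle\le0,\quad\forall x\in K. \tag{2.2}$$

**Definition 2.1.** An operator $G:H\to H$ is

- (a) pseudomonotone if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$;
- (b) quasimonotone if $\langle Gx,y-x\rangle>0$ implies $\langle Gy,y-x\rangle\ge0$;
- (c) sequentially weakly continuous if $x_n\rightharpoonup x$ implies $Gx_n\rightharpoonup Gx$;
- (d) quasinonexpansive if $F(G)\neq\emptyset$ and $\|Gx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in F(G)$;
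- (e) demiclosed at zero if $x_n\rightharpoonup x$ and $Gx_n\to0$ imply $Gx=0$.

Item (b) is the standard definition, and it is the one used in the proofs of [11].

**Remark 2.2.** The set $M(G,K)$ is closed and convex. If $G$ is continuous, then $M(G,K)\subset VI(G,K)$: test (1.2) at $q+t(x-q)$, divide by $t$ and let $t\downarrow0$. If $G$ is also pseudomonotone, the two sets coincide. For a quasinonexpansive mapping $S$, the set $F(S)=\bigcap_{x}\{q:\|Sx-q\|\le\|x-q\|\}$ is closed and convex.

**Lemma 2.3.** *Let $G:H\to H$ be quasimonotone, continuous and sequentially weakly continuous. Suppose that $y_k=P_K(s_k-\ell_kGs_k)$, where*

$$\inf_k\ell_k>0,\qquad s_k\rightharpoonup q,\qquad s_k-y_k\to0.$$

*Then $q\in VI(G,K)$. If $Gq\ne0$, then $q\in M(G,K)$.*

*Proof.* Since $y_k\rightharpoonup q$, we have $q\in K$. Put $g=Gq$. If $g=0$, then $q\in VI(G,K)$. Otherwise, fix $x\in K$ and $t>0$. By (2.2),

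$$\langle Gs_k,x+tg-s_k\rangle\ge\frac{\langle s_k-y_k,x-y_k\rangle}{\ell_k}+\langle Gs_k,y_k-s_k\rangle+t\langle Gs_k,g\rangle .$$

As $Gs_k\rightharpoonup g$, the right side tends to $t\|g\|^2>0$. Quasimonotonicity therefore gives $\langle G(x+tg),x+tg-s_k\rangle\ge0$ for large $k$. Letting $k\to\infty$ and then $t\downarrow0$, we obtain $\langle Gx,x-q\rangle\ge0$. Thus $q\in M(G,K)\subset VI(G,K)$. □

For such an operator, the choice $s_k=y_k=q$, $\ell_k=1$ shows that

$$q\in VI(G,K),\ Gq\neq0\quad\Longrightarrow\quad q\in M(G,K). \tag{2.3}$$

## 3. Corrected algorithm

Conditions A and B below are the hypotheses of [11]. Condition C addresses items 2 and 3 of Remark 1.1.

**Assumption 3.1.**

**Condition A:**

1. $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $T:H_1\to H_2$ is bounded and linear.
2. The operators $B$ on $H_1$ and $A$ on $H_2$ are quasimonotone and sequentially weakly continuous, and have Lipschitz constants $L_1>0$ and $L_2>0$, respectively.
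3. The self-mappings $S_n$, $S$ and $f$ of $H_1$ are, respectively, nonexpansive, quasinonexpansive, and a contraction with constant $\tau\in(0,1)$.
4. $\Omega\ne\emptyset$.

**Condition B:**

1. $\alpha_n,\omega_n,\eta_n\in(0,1)$ satisfy $\alpha_n+\omega_n+\eta_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\eta_n<\eta_0$ for a constant $\eta_0<1$.
2. $\eta,\alpha\in(1,\frac{13}{10})$ and $\nu,\delta\in(0,\frac12)$. In particular, $2-\eta-\nu\eta>0$ and $2-\alpha-\delta\alpha>0$.
3. The sequences $\zeta_n,\Gamma_n\ge0$ are summable, and $\epsilon_n>0$ satisfies $\epsilon_n/\alpha_n\to0$.

**Condition C:**

1. $I-S$ is demiclosed at zero.
2. $\alpha_n/\eta_n\to0$. This holds, for instance, if $\liminf\eta_n>0$.

**Algorithm 3.2.** Take $x_0,x_1\in H_1$, $\lambda_1,\mu_1>0$ and a small $\epsilon>0$. For $n\ge1$, proceed as follows.

**Step 1:** Pick $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put

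$$w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}).$$

**Step 2:** Put

$$y_n=P_Q(Tw_n-\lambda_nATw_n),\qquad z_n=P_{\Phi_n}(Tw_n-\eta\lambda_nAy_n),$$

where $\Phi_n=\{x\in H_2:\langle Tw_n-\lambda_nATw_n-y_n,x-y_n\rangle\le0\}$. With

$$D_n=\|Tw_n-y_n\|^2+\|z_n-y_n\|^2,\qquad \kappa_n=\langle ATw_n-Ay_n,z_n-y_n\rangle,$$

update

$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\nu D_n}{2\kappa_n},\ \lambda_n+\zeta_n\right\},&\kappa_n>0,\\ \lambda_n+\zeta_n,&\kappa_n\le0.\end{cases} \tag{3.1}$$

**Step 3:** Let $d_n=z_n-Tw_n$, and pick $\gamma_n$ with

$$\gamma_n\ge\epsilon,\qquad \gamma_n\|T^*d_n\|^2\le\|d_n\|^2. \tag{3.2}$$

Put

$$v_n=w_n+\gamma_nT^*d_n,\qquad u_n=P_C(v_n-\mu_nBv_n),\qquad t_n=P_{\psi_n}(v_n-\alpha\mu_nBu_n),$$

where $\psi_n=\{x\in H_1:\langle v_n-\mu_nBv_n-u_n,x-u_n\rangle\le0\}$. With

$$E_n=\|v_n-u_n\|^2+\|t_n-u_n\|^2,\qquad \rho_n=\langle Bv_n-Bu_n,t_n-u_n\rangle,$$

update

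$$\mu_{n+1}=\begin{cases}\min\left\{\dfrac{\delta E_n}{2\rho_n},\ \mu_n+\Gamma_n\right\},&\rho_n>0,\\ \mu_n+\Gamma_n,&\rho_n\le0.\end{cases} \tag{3.3}$$

**Step 4:** Put

$$x_{n+1}=\alpha_nf(x_n)+\omega_nx_n+\eta_nSt_n. \tag{3.4}$$

**Remark 3.3.** In [11], the rules (3.1) and (3.3) are printed with $-\kappa_n$ and $-\rho_n$, and $\mu_n$ is also written $\nu_n$. Every choice of $\theta_n$ allowed there is allowed here. The same holds for $\gamma_n$ when $d_n\ne0$, and the value of $\gamma_n$ has no effect when $d_n=0$. Condition (3.2) can always be met if $\epsilon\|T\|^2\le1$. Since $S_n$ is nonexpansive, Step 1 gives

$$\|w_n-x_n\|\le\epsilon_n. \tag{3.5}$$

## 4. Convergence analysis

Throughout this section, Assumption 3.1 holds and the sequences come from Algorithm 3.2.

**Lemma 4.1.** *The sequences $\{\lambda_n\}$ and $\{\mu_n\}$ have positive limits.*

*Proof.* Since $2\kappa_n\le L_2D_n$, we have $\min\{\nu/L_2,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+\zeta_n$. Hence $\lambda_n\ge\min\{\nu/L_2,\lambda_1\}$, and $\lambda_n+\sum_{j\ge n}\zeta_j$ is nonincreasing. This proves the claim for $\lambda_n$. The argument for $\mu_n$ is identical. □

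**Lemma 4.2.** *For every $n$,*

$$\|v_n-w_n\|^2\le\gamma_n\|d_n\|^2\le2\gamma_nD_n. \tag{4.1}$$

*If $p\in\Omega_M$, there is $c\in(0,1-\eta_0)$ such that, for all large $n$,*

$$\|t_n-p\|^2\le\|w_n-p\|^2-c(\gamma_nD_n+E_n). \tag{4.2}$$

*Proof.* Inequality (4.1) follows from (3.2) and $d_n=(z_n-y_n)-(Tw_n-y_n)$.

Abbreviate $s=Tw_n$, $y=y_n$ and $z=z_n$. By (2.2), $Tp\in Q\subset\Phi_n$. We use, in turn, (2.2) for $P_{\Phi_n}$, the relation $Tp\in M(A,Q)$, and the relation $z\in\Phi_n$:

$$\begin{aligned}\langle s-z,Tp-z\rangle&\le\eta\lambda_n\langle Ay,Tp-z\rangle\\&\le\eta\lambda_n\langle Ay,y-z\rangle\\&\le\eta\lambda_n\kappa_n-\eta\langle s-y,z-y\rangle .\end{aligned}$$

We have $2\kappa_n\le\nu D_n/\lambda_{n+1}$ by (3.1). Also, $\|s-z\|^2=D_n-2\langle s-y,z-y\rangle$ and $2|\langle s-y,z-y\rangle|\le D_n$. Therefore

$$\begin{aligned}\|z-Tp\|^2-\|s-Tp\|^2&=2\langle s-z,Tp-z\rangle-\|s-z\|^2\\&\le2\eta\lambda_n\kappa_n-D_n-2(\eta-1)\langle s-y,z-y\rangle\\&\le-\Big(2-\eta-\nu\eta\frac{\lambda_n}{\lambda_{n+1}}\Big)D_n .\end{aligned} \tag{4.3}$$

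The same computation for $B$, with $v_n,u_n,t_n,p$ in place of $s,y,z,Tp$, gives

$$\|t_n-p\|^2-\|v_n-p\|^2\le-\Big(2-\alpha-\delta\alpha\frac{\mu_n}{\mu_{n+1}}\Big)E_n .$$

By Lemma 4.1, both factors in parentheses have positive limits, so they eventually exceed some $c\in(0,1-\eta_0)$. Finally, (4.1) and (4.3) give, for large $n$,

$$\begin{aligned}\|v_n-p\|^2-\|w_n-p\|^2&\le\gamma_n\big(2\langle s-Tp,d_n\rangle+\|d_n\|^2\big)\\&=\gamma_n\big(\|z-Tp\|^2-\|s-Tp\|^2\big)\le-c\gamma_nD_n .\end{aligned}$$

Adding the last two displays yields (4.2). □

**Theorem 4.3.** *Suppose that Assumption 3.1 holds and that $p\in\Omega_M$ satisfies*

$$\langle f(p)-p,q-p\rangle<(1-\tau)\|q-p\|^2,\quad\forall q\in\Omega\setminus\{p\}. \tag{4.4}$$

*Then every sequence $\{x_n\}$ produced by Algorithm 3.2 converges strongly to $p$.*

If $\Omega$ is closed and convex and $p=P_\Omega f(p)$, then (4.4) is automatic, since its left side is nonpositive by (2.2).

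*Proof.* Put $a_n=\|x_n-p\|$, $b_n=a_n+\epsilon_n$ and

$$R_n=\gamma_nD_n+E_n+\|x_n-x_{n+1}\|^2+\|St_n-x_{n+1}\|^2 .$$

Subtract $p$ from (3.4), take the inner product with $2(x_{n+1}-p)$, and apply (2.1) to the last two terms. This gives

$$\begin{aligned}(1+\alpha_n)a_{n+1}^2={}&2\alpha_n\langle f(x_n)-p,x_{n+1}-p\rangle+\omega_n\big(a_n^2-\|x_n-x_{n+1}\|^2\big)\\&+\eta_n\big(\|St_n-p\|^2-\|St_n-x_{n+1}\|^2\big).\end{aligned}$$

We have $\|St_n-p\|\le\|t_n-p\|$, $\|w_n-p\|\le b_n$ and $\|f(x_n)-f(p)\|\le\tau b_n$. Moreover, $\omega_n\ge c\ge c\eta_n$ for large $n$, since $c<1-\eta_0$ and $\alpha_n\to0$. So (4.2) yields, for large $n$,

$$(1+\alpha_n)a_{n+1}^2+c\eta_nR_n\le(1-\alpha_n)b_n^2+2\tau\alpha_nb_na_{n+1}+2\alpha_n\langle f(p)-p,x_{n+1}-p\rangle . \tag{4.5}$$

Fix $r>0$. We claim that there is an integer $k\ge1$ such that

$$a_{n+1}\le\max\{r,\ a_n-\alpha_n/k\},\quad\forall n\ge k. \tag{4.6}$$

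The claim proves the theorem. Indeed, induction gives $a_{n+1}\le\max\{r,\ a_k-\frac1k\sum_{j=k}^n\alpha_j\}$ for $n\ge k$. The right side equals $r$ for large $n$, and $r$ is arbitrary.

Suppose that the claim fails. Then for each $k$ there is an index $n=n_k\ge k$ with

$$a_{n+1}>r\qquad\text{and}\qquad a_n<a_{n+1}+\alpha_n/k .$$

From now on $n$ stands for $n_k$, and limits are taken as $k\to\infty$. We have

$$b_n\le(1+\sigma_k\alpha_n)a_{n+1},\qquad\text{where }\ \sigma_k=\frac1r\Big(\frac1k+\frac{\epsilon_n}{\alpha_n}\Big)\to0 .$$

Once $\sigma_k\le1$, the first two terms on the right of (4.5) sum to at most $(1-\alpha_n+2\tau\alpha_n+5\sigma_k\alpha_n)a_{n+1}^2$. Rearranging and dividing by $2\alpha_n$, we get, for large $k$,

$$(1-\tau-3\sigma_k)\,a_{n+1}^2+\frac{c\,\eta_n}{2\alpha_n}R_n\le\langle f(p)-p,x_{n+1}-p\rangle . \tag{4.7}$$

The right side is at most $\|f(p)-p\|\,a_{n+1}$. Hence $a_{n+1}$ is bounded along these indices, and then $R_n\to0$ because $\alpha_n/\eta_n\to0$. Passing to a subsequence, we may assume that $x_{n+1}\rightharpoonup q$.

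By $R_n\to0$, (3.5) and (4.1), the difference of any two neighbours in the list

$$St_n,\quad x_{n+1},\quad x_n,\quad w_n,\quad v_n,\quad u_n,\quad t_n$$

tends to zero. Thus all seven sequences converge weakly to $q$, and $t_n-St_n\to0$. Condition C(1) gives $q\in F(S)$. Since $\gamma_n\ge\epsilon$, we also have $Tw_n-y_n\to0$. By Lemma 4.1, we may apply Lemma 2.3 to $v_n\rightharpoonup q$ and to $Tw_n\rightharpoonup Tq$. We conclude that $q\in\Omega$.

Finally, (4.7) and the weak lower semicontinuity of the norm give

$$(1-\tau)\max\{r^2,\|q-p\|^2\}\le\langle f(p)-p,q-p\rangle .$$

This forces $q\ne p$ and then contradicts (4.4). The claim follows. □

The first two parts of the next statement are the corrected form of [11, Theorem 4.4].

**Corollary 4.4.** *Suppose that Assumption 3.1 holds, and let $\{x_n\}$ be produced by Algorithm 3.2.*

1. *Let $\Omega$ be closed and convex, and let $p$ be the unique point with $p=P_\Omega f(p)$. If $p\in\Omega_M$, in particular if $Bp\ne0$ and $ATp\ne0$, then $x_n\to p$.*
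2. *If $\Omega=\Omega_M$, then $\Omega$ is closed and convex and $x_n\to p=P_\Omega f(p)$. This applies whenever each of $A$ and $B$ is pseudomonotone or has no zero in its feasible set.*
3. *If $f=0$ and $p\in\Omega_M$ has minimum norm in $\Omega$, then $x_n\to p$, whether or not $\Omega$ is convex.*

*Proof.* (1) The contraction $P_\Omega f$ has a unique fixed point $p$, and $p$ satisfies (4.4) by (2.2). The particular case follows from (2.3).

(2) The set $\Omega_M$ is closed and convex by Remark 2.2, so (1) applies. The last assertion follows from Remark 2.2 and (2.3).

(3) For $q\in\Omega$ we have $2\langle -p,q-p\rangle=\|q-p\|^2+\|p\|^2-\|q\|^2\le\|q-p\|^2$. Hence (4.4) holds with $\tau=\frac14$. □

## 5. Examples

The following examples are computed exactly. In all of them, $H_1=H_2=C=Q=\mathbb R$, $T=S_n=I$, $A=0$ and

$$\theta_n=\zeta_n=\Gamma_n=0,\qquad \eta=\alpha=\tfrac65,\qquad \nu=\delta=\tfrac14,\qquad \alpha_n=\tfrac1{n+9}.$$

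Unless stated otherwise, $S=I$, $\eta_n=\frac12$ and $\mu_1=\frac14$. Then $d_n=0$ and

$$v_n=x_n,\qquad u_n=x_n-\mu_nBx_n,\qquad t_n=x_n-\tfrac65\mu_nBu_n .$$

Every $B$ below is $1$-Lipschitz. Hence $\mu_1=\frac14$ implies $\mu_n=\frac14$ for all $n$, with either sign in (3.3). Conditions A and B hold in every example.

**Example 5.1** (The Minty condition cannot be omitted). Let $Bx=|x|$, $f=0$ and $x_1=-1$. The operator $B$ is quasimonotone because it is nonnegative. Condition C holds and $\Omega=\{0\}$, but $0\notin\Omega_M$. If $x_n<0$, then $u_n=\frac54x_n$ and $t_n=\frac{11}8x_n$, so

$$x_{n+1}=\big(\tfrac{19}{16}-\alpha_n\big)x_n\le\tfrac{17}{16}x_n .$$

Thus $x_n\to-\infty$. This refutes [11, Theorem 4.4] with either sign in the step-size rules.

**Example 5.2** (Neither part of Condition C can be omitted). Let $B=0$ and $f\equiv1$, so that $t_n=x_n$. In both cases below, $\Omega=\Omega_M=\{0\}$.

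- (a) Let $Sx=1$ for $x>1$ and $Sx=0$ otherwise, and let $x_1=2$. The mapping $S$ is quasinonexpansive, and only C(1) fails. By induction, $x_{n+1}-1=\omega_n(x_n-1)>0$ for all $n$, so $x_n\not\to0$.
- (b) Let $S=0$, $\eta_n=\alpha_n$ and $x_1=\frac12$. Only C(2) fails, and $x_n=\frac12$ for all $n$.

**Example 5.3** (The sign must be corrected). Let $Bx=x$, $f\equiv1$ and $x_1=\mu_1=1$. Condition C holds and $\Omega=\Omega_M=\{0\}$. If $x_n=\mu_n=1$, then $u_n=0$, $t_n=1$ and $-\rho_n=-1$. The rule printed in [11] therefore gives $\mu_{n+1}=1$, and (3.4) gives $x_{n+1}=1$. Hence $x_n=1$ for all $n$.

**Example 5.4** (A nonconvex solution set). Let $Bx=\min\{x,|x-2|\}$. This operator is quasimonotone, since it is nonpositive on $(-\infty,0]$ and nonnegative on $[0,\infty)$. Here $\Omega=\{0,2\}$ and $\Omega_M=\{0\}$.

- (a) For $f=0$, Corollary 4.4(3) gives $x_n\to0$ from every starting point.
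- (b) For $f(x)=1+\frac x2$, $\tau=\frac12$ and $p=0$, the two sides of (4.4) are equal at $q=2$. If $x_1=2$, then $x_n=2$ for all $n$. So the strict inequality in (4.4) cannot be replaced by a weak one.
- (c) For $f\equiv2$, the point $p=2\in\Omega$ satisfies (4.4). However, $x_n\in[0,1]$ implies $x_{n+1}=2\alpha_n+(\frac{71}{80}-\alpha_n)x_n\in[0,1]$. So the hypothesis $p\in\Omega_M$ of Theorem 4.3 cannot be weakened to $p\in\Omega$ and $\Omega_M\ne\emptyset$.

## 6. Conclusion

The convergence theorem of [11] fails as printed. It becomes true once the sign in the step-size rules is corrected, $I-S$ is demiclosed at zero, $\alpha_n/\eta_n\to0$, and the point $p=P_\Omega f(p)$ is a Minty solution. None of these four repairs can be dropped. The proof rests on the single inequality (4.7), which gives boundedness, vanishing residuals and the final contradiction along any sequence of indices where descent fails. The same argument applies to nonconvex solution sets when a Minty solution satisfies (4.4).
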